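\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dBL}{\mathrm d_{\mathrm{BL}}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Asm}[Thm]{Assumption}

\title{Long-Time Behavior of Discounted Potential Mean-Field Games\\ via Time Shifts}
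\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a simpler proof of a theorem of H\"ofer on discounted potential mean-field games on the torus, with quadratic control cost, non-degenerate noise, and a regular, possibly non-monotone, interaction. The theorem states that every equilibrium becomes asymptotically constant on time windows of fixed length, and that its weak limit points are stationary equilibria. We start from the observation that a player gains nothing by imitating the population with a time shift. It follows that the planner's remaining cost plus a multiple of the entropy is non-increasing, and this sum is evidently bounded below. Limit points are then identified directly as Gibbs measures. The proof needs no Fisher information, no uniform bounds on time derivatives or second derivatives of the value function, and no convergence of its gradient.
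\end{abstract}

\section{Introduction}

Mean-field games (MFGs) describe Nash equilibria among a continuum of identical agents. They go back to Lasry and Lions \cite{LL} and Huang, Malham\'e, and Caines \cite{HMC}, and a textbook account is given by Carmona and Delarue \cite{CD}. This note is about \emph{potential} games, in which the interaction cost is the derivative of the cost of a central planner, see \cite{LL,HS}. H\"ofer \cite{H} recently showed that, in the discounted model below, equilibria of such games can accumulate only at stationary equilibria. Our purpose is to prove his theorem, under his assumptions, with fewer tools.

The model is the following. Fix $\rho,\nu>0$, let $\T^d=(\R/2\pi\Z)^d$, and let $W$ be a $d$-dimensional Brownian motion on a filtered probability space that supports initial conditions of any law. A \emph{control} is a progressively measurable $\R^d$-valued process $\alpha$. Facing a flow $\boldsymbol\mu=(\mu_t)_{t\ge0}$ of probability measures on $\T^d$, a player minimizes
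\begin{equation}\label{eq:player}
\E\int_0^\infty e^{-\rho t}\Big(\frac12|\alpha_t|^2+f(X_0+Y^\alpha_t,\mu_t)\Big)\,\dd t,
\qquad Y^\alpha_t:=\int_0^t\alpha_r\,\dd r+\sqrt{2\nu}\,W_t,\qquad X_0\sim\mu_0 .
\end{equation}
The flow is an \emph{equilibrium} if, for some optimal control, the state $X_0+Y^\alpha_t$ modulo $2\pi$ has law $\mu_t$ at all times. A measure is a \emph{stationary equilibrium} if the corresponding constant flow is an equilibrium. The \emph{value function} of the flow $\boldsymbol\mu$ is
\begin{equation}\label{eq:value}
u(t,x):=\inf_\alpha\ \E\int_0^\infty e^{-\rho s}\Big(\frac12|\alpha_s|^2+f(x+Y^\alpha_s,\mu_{t+s})\Big)\,\dd s .
\end{equation}
Along an equilibrium, $u$ and the densities $m(t,\cdot)$ of $\mu_t$ solve a Hamilton--Jacobi--Bellman (HJB) equation and a Fokker--Planck equation on $(0,\infty)\times\T^d$:
\begin{equation}\label{eq:MFG}\tag{MFG}
\left\{
\begin{aligned}
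&-\partial_tu+\rho u-\nu\Delta u+\tfrac12|\nabla u|^2=f(x,\mu_t),\\
&\partial_tm=\nu\Delta m+\nabla\cdot(m\nabla u).
\end{aligned}
\right.
\end{equation}

Suppose that $f$ is the linear derivative of a potential $\cF$. The planner's \emph{remaining cost} along a given equilibrium is
\begin{equation}\label{eq:J}
\cJ(t):=\int_t^\infty e^{-\rho(r-t)}\big(\cK(r)+\cF(\mu_r)\big)\,\dd r,
\qquad \cK(r):=\frac12\int_{\T^d}|\nabla u(r,x)|^2\,\mu_r(\dd x).
\end{equation}
The equilibrium need not minimize this cost. Nevertheless, the optimality of the individual player, tested against time shifts of the equilibrium itself, gives $\dot\cJ=\int u\,\partial_tm\,\dd x$, see Lemma \ref{lem:shift}. This identity makes
\begin{equation}\label{eq:G}
\cG(t):=\cJ(t)+\nu\,\Ent(\mu_t),\qquad \Ent(\mu_t):=\int_{\T^d}m(t,x)\log m(t,x)\,\dd x,
\end{equation}
a Lyapunov functional, from which we recover \cite[Theorem 1.1]{H}.

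\begin{Thm}[H\"ofer]\label{thm:main}
Under Assumption \ref{asm} below, every equilibrium $(\mu_t)_{t\ge0}$ has the following properties.
\begin{enumerate}[(i)]
\item For each $T>0$, we have $\sup_{s\in[0,T]}\dBL(\mu_t,\mu_{t+s})\to0$ as $t\uparrow\infty$, where $\dBL$ is the bounded Lipschitz metric.
\item If $t_n\uparrow\infty$ and $\mu_{t_n}\to\bar\mu$ weakly, then $\bar\mu$ is a stationary equilibrium. If the game has exactly one stationary equilibrium $\mu^\star$, then $\mu_t\to\mu^\star$ weakly as $t\uparrow\infty$.
\end{enumerate}
\end{Thm}

The only earlier proof known to us is the one in \cite{H}. It works with a free energy containing the Fisher information, minus a correction term, and it has three technical parts. None of them is needed here.
\begin{itemize}
\item The dissipation identity is obtained there from the first variation of the Fisher information and a computation with mixed space-time derivatives \cite[Lemmas 2.1, 2.2, Proposition 2.3]{H}. We use the verification inequality of the player instead.
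\item The lower bound on the Lyapunov functional rests there on uniform estimates for $\partial_tu$ and $\Delta u$ \cite[Lemma A.1]{H}. In \eqref{eq:G}, each term is bounded below by inspection.
\item Limit points are identified there through the convergence of $\nabla u$, which is proved with heat kernel bounds and a singular Gr\"onwall inequality \cite[Lemma A.2]{H}. We pass to the limit in $e^{u/\nu}m$, for which the convergence of $u$ is enough.
\end{itemize}
The one estimate on value functions that remains says that two infima differ by at most the uniform distance between the costs.

Our debt to \cite{H} is substantial. The Lyapunov strategy, the quantities $q$ and $\cQ$ in \eqref{eq:q}, and the deduction of part (i) from the integrability of $\cQ$ all come from that paper. In fact, H\"ofer's functional turns out to equal $\rho\cG$ along equilibria. What we add is the representation \eqref{eq:G}, the time-shift proof of its monotonicity, and the shorter identification of limit points. These too have classical antecedents. Lemma \ref{lem:shift} is an analogue, for equilibria, of the fact that the Hamiltonian along an optimal path of an autonomous discounted problem equals the discount rate times the remaining value, see Weitzman \cite{W} and Michel \cite{Mi}. For minimizers of the planner's problem, it is well known that $u$ plays the role of the derivative of the planner's value, see for instance Cardaliaguet and Souganidis \cite{CS} for a finite horizon. Adding the entropy is the usual free energy computation for Fokker--Planck equations, as in Jordan, Kinderlehrer, and Otto \cite{JKO}. Finally, examining times of small dissipation is in the spirit of LaSalle's invariance principle, compare \cite{CGW}.

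For monotone interactions, long-time results are due to Cardaliaguet, Lasry, Lions, and Porretta \cite{CLLP} and Cardaliaguet and Porretta \cite{CP}, and Cirant and Porretta \cite{CiP} allow a small defect of monotonicity. Masoero \cite{Ma} and Cardaliaguet and Masoero \cite{CM} study minimizers of undiscounted potential games by weak KAM methods. A guiding non-monotone example is the Kuramoto MFG of Carmona, Cormier, and Soner \cite{CCS}. Its stationary equilibrium is unique below the critical coupling, by \cite{H}, and also at the critical coupling, by Munoz \cite{Mu}, so that Theorem \ref{thm:main} yields convergence in these cases.

\medskip
We keep the hypotheses of \cite{H}.

\begin{Asm}\label{asm}
The function $f:\T^d\times\cP(\T^d)\to\R$ has two properties.
\begin{enumerate}[(i)]
\item \emph{Potential.} There is a function $\cF:\cP(\T^d)\to\R$ with $f=\delta_\mu\cF$, that is,
\begin{equation}\label{eq:potential}
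\cF(\mu')-\cF(\mu)=\int_0^1\!\!\int_{\T^d}f\big(x,(1-\theta)\mu+\theta\mu'\big)\,(\mu'-\mu)(\dd x)\,\dd\theta,\qquad \mu,\mu'\in\cP(\T^d).
\end{equation}
\item \emph{Smoothness.} It is of class $C^2$ in $x$, with $\sup_\mu\|f(\cdot,\mu)\|_{C^2}<\infty$, and of class $C^1$ in $\mu$. Its linear derivative $\delta_\mu f(x,\mu,y)$ has jointly continuous derivatives $\nabla_x\delta_\mu f$, $\nabla_y\delta_\mu f$, $\partial_{x_i}\partial_{y_j}\delta_\mu f$, and $\Delta_y\delta_\mu f$.
\end{enumerate}
\end{Asm}

By \eqref{eq:potential}, $\cF$ is bounded. Since $\nabla_y\delta_\mu f$ is bounded, $\mu\mapsto f(\cdot,\mu)$ is continuous from the weak topology to the uniform norm. Like \cite{H}, we take the classical PDE description of the game as our starting point. It consists of the following two facts, which follow from the verification theorem \cite{FS} and standard parabolic and elliptic regularity \cite{LSU,GT}; see \cite{CP,CCS,BF} for the MFG setting.
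\begin{itemize}
\item[(C1)] If $\boldsymbol\mu$ is an equilibrium, then $\mu_t$ has a strictly positive density $m(t,\cdot)$ for $t>0$. The functions $u$ and $m$ are of class $C^{1,2}$ on $(0,\infty)\times\T^d$ and solve \eqref{eq:MFG}.
\item[(C2)] For any $\bar\mu\in\cP(\T^d)$, the value function $\bar u$ of the constant flow $\bar\mu$ belongs to $C^2(\T^d)$, and the feedback $-\nabla\bar u$ is optimal against this flow.
\end{itemize}
Neither fact involves the potential structure or any bound that is uniform in time. The Gibbs measure with density proportional to $e^{-\bar u/\nu}$ is invariant for $\dd X_t=-\nabla\bar u(X_t)\,\dd t+\sqrt{2\nu}\,\dd W_t$. Hence, by (C2), $\bar\mu$ is a stationary equilibrium as soon as
\begin{equation}\label{eq:Gibbs}
e^{\bar u(x)/\nu}\,\bar\mu(\dd x)=c\,\dd x\qquad\text{for some constant }c .
\end{equation}

\medskip
\noindent{\bf Structure.} Section \ref{sec:long} proves Theorem \ref{thm:main}. Section \ref{sec:relation}, which the proof does not use, relates $\cG$ to the functional of \cite{H}. Appendix \ref{app} contains the elementary estimate on value functions.

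\medskip
\noindent{\bf Notation.} We write $\cP(\T^d)$ for the probability measures on $\T^d$, and $\mu(\varphi):=\int\varphi\,\dd\mu$, also for signed measures $\mu$. The distance $\dBL(\mu,\mu')$ is the supremum of $|(\mu-\mu')(\varphi)|$ over all $\varphi$ with $\|\varphi\|_\infty+\Lip(\varphi)\le1$. It induces the weak topology, for which $\cP(\T^d)$ is compact. Subscripts indicate time and never derivatives: $u_t=u(t,\cdot)$, $m_t=m(t,\cdot)$, and $f_t=f(\cdot,\mu_t)$. The letter $C$ stands for constants that depend only on $f,\rho,\nu$, and $d$.

\section{Long-time behavior}\label{sec:long}

Fix an equilibrium, with $(u,m)$ as in (C1). By Lemma \ref{lem:value}, $u$ and $\nabla u$ are bounded. For $t>0$ and $\varphi\in C^2(\T^d)$, the Fokker--Planck equation gives
\begin{equation}\label{eq:FP}
\frac{\dd}{\dd t}\mu_t(\varphi)=\mu_t(\nu\Delta\varphi-\nabla u_t\cdot\nabla\varphi),
\qquad\text{and thus}\qquad
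\Big|\frac{\dd}{\dd t}\mu_t(\varphi)\Big|\le C\|\varphi\|_{C^2}.
\end{equation}
The integrand $\cK(r)+\cF(\mu_r)$ in \eqref{eq:J} is bounded, and it is continuous for $r>0$ by (C1) and \eqref{eq:potential}. Therefore $\cJ$ is bounded and continuously differentiable on $(0,\infty)$. The first lemma is the heart of the proof.

\begin{Lem}[Derivative of $\cJ$]\label{lem:shift}
For all $t>0$,
\[
\dot\cJ(t)=\int_{\T^d}u(t,x)\,\partial_tm(t,x)\,\dd x .
\]
\end{Lem}

\begin{proof}
Fix $t>0$ and let $|h|<t$.

\smallskip
\emph{Step 1. Imitation does not pay.} A player who behaves at each time $r\ge t$ as the population does at time $r+h$ pays at least the value of her initial position:
\begin{equation}\label{eq:imitate}
\mu_{t+h}(u_t)\le\int_t^\infty e^{-\rho(r-t)}\big(\cK(r+h)+\mu_{r+h}(f_r)\big)\,\dd r,\qquad\text{with equality for }h=0 .
\end{equation}
Indeed, by \eqref{eq:FP} and the HJB equation,
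\begin{align*}
\Big(\frac{\dd}{\dd r}-\rho\Big)\mu_{r+h}(u_r)
&=\mu_{r+h}\big(\partial_ru_r-\rho u_r+\nu\Delta u_r-\nabla u_{r+h}\cdot\nabla u_r\big)\\
&=\tfrac12\,\mu_{r+h}\big(|\nabla u_r-\nabla u_{r+h}|^2\big)-\cK(r+h)-\mu_{r+h}(f_r).
\end{align*}
The square is non-negative and vanishes for $h=0$. Since $u$ is bounded, integrating against $e^{-\rho(r-t)}$ over $[t,\infty)$ gives \eqref{eq:imitate}.

\smallskip
\emph{Step 2. First-order condition at $h=0$.} Subtracting the case $h=0$ from \eqref{eq:imitate}, we get
\begin{equation}\label{eq:subtract}
(\mu_{t+h}-\mu_t)(u_t)\le\cJ(t+h)-\cJ(t)-\int_t^\infty e^{-\rho(r-t)}R(r,h)\,\dd r,
\end{equation}
where $R(r,h):=\cF(\mu_{r+h})-\cF(\mu_r)-(\mu_{r+h}-\mu_r)(f_r)$. By \eqref{eq:potential},
\[
R(r,h)=\int_0^1(\mu_{r+h}-\mu_r)\Big(f\big(\cdot,(1-\theta)\mu_r+\theta\mu_{r+h}\big)-f(\cdot,\mu_r)\Big)\,\dd\theta .
\]
For fixed $r$ this is $o(|h|)$, because $\|m_{r+h}-m_r\|_\infty=O(|h|)$ and $f$ is continuous. Moreover, $|R(r,h)|\le C|h|$ for all $r\ge t$, by \eqref{eq:FP} and the $C^2$ bound on $f$. By dominated convergence, the integral in \eqref{eq:subtract} is $o(|h|)$. Now divide \eqref{eq:subtract} by $h$. The limit $h\downarrow0$ gives $\int u\,\partial_tm\,\dd x\le\dot\cJ(t)$, and the limit $h\uparrow0$ gives the opposite inequality.
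\end{proof}

Following \cite{H}, define for $t>0$
\begin{equation}\label{eq:q}
q_t:=u_t+\nu\log m_t,\qquad \cQ(t):=\mu_t\big(|\nabla q_t|^2\big).
\end{equation}
Since $m\nabla q=m\nabla u+\nu\nabla m$, the Fokker--Planck equation reads $\partial_tm=\nabla\cdot(m\nabla q)$.

\begin{Prop}\label{prop:Lyapunov}
We have $\dot\cG=-\cQ$ on $(0,\infty)$, and $\int_1^\infty\cQ(t)\,\dd t<\infty$.
\end{Prop}

\begin{proof}
By Lemma \ref{lem:shift}, conservation of mass, and integration by parts,
\[
\dot\cG(t)=\int_{\T^d}(u+\nu\log m)\,\partial_tm\,\dd x=\int_{\T^d}q\,\nabla\cdot(m\nabla q)\,\dd x=-\cQ(t).
\]
Also, $\cJ\ge\rho^{-1}\inf\cF$, and $\Ent\ge-d\log(2\pi)$ by Jensen's inequality. Thus $\int_1^\infty\cQ\,\dd t\le\cG(1)-\inf\cG<\infty$.
\end{proof}

Part (i) of Theorem \ref{thm:main} now follows by the argument of \cite[Corollary 2.5]{H}.

\begin{Cor}\label{cor:slow}
For each $T>0$, $\sup_{s\in[0,T]}\dBL(\mu_t,\mu_{t+s})\to0$ as $t\uparrow\infty$.
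\end{Cor}

\begin{proof}
If $\varphi$ is smooth and $\Lip(\varphi)\le1$, then $|\frac{\dd}{\dd r}\mu_r(\varphi)|=|\mu_r(\nabla\varphi\cdot\nabla q_r)|\le\cQ(r)^{1/2}$. By mollification, smooth test functions suffice in the definition of $\dBL$. The Cauchy--Schwarz inequality and Proposition \ref{prop:Lyapunov} then give
\[
\sup_{s\in[0,T]}\dBL(\mu_t,\mu_{t+s})\le\int_t^{t+T}\cQ(r)^{1/2}\,\dd r\le\Big(T\int_t^\infty\cQ(r)\,\dd r\Big)^{1/2}\longrightarrow0 .\qedhere
\]
\end{proof}

For part (ii), we use that $\cQ$ also measures how far $e^{u/\nu}m$ is from being constant in space.

\begin{Prop}\label{prop:limit}
If $t_n\uparrow\infty$ and $\mu_{t_n}\to\bar\mu$ weakly, then $\bar\mu$ is a stationary equilibrium.
\end{Prop}

\begin{proof}
Choose $\tau_n\in[t_n,t_n+1]$ with $\cQ(\tau_n)\le\int_{t_n}^{t_n+1}\cQ\,\dd t$, so that $\cQ(\tau_n)\to0$. By Corollary \ref{cor:slow}, $\mu_{\tau_n+s}\to\bar\mu$ for every $s\ge0$. Let $\bar u$ be the value function of the constant flow $\bar\mu$. Lemma \ref{lem:value} and dominated convergence yield
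\[
\|u_{\tau_n}-\bar u\|_\infty\le\int_0^\infty e^{-\rho s}\,\|f(\cdot,\mu_{\tau_n+s})-f(\cdot,\bar\mu)\|_\infty\,\dd s\longrightarrow0 .
\]
Consequently, with $p_n:=e^{q_{\tau_n}/\nu}=e^{u_{\tau_n}/\nu}\,m_{\tau_n}$, the measures $p_n\,\dd x$ converge weakly to $e^{\bar u/\nu}\bar\mu$. On the other hand, since $u$ is bounded,
\[
\int_{\T^d}|\nabla p_n|\,\dd x=\frac1\nu\int_{\T^d}e^{u_{\tau_n}/\nu}\,|\nabla q_{\tau_n}|\,m_{\tau_n}\,\dd x\le C\,\cQ(\tau_n)^{1/2}\longrightarrow0 .
\]
The distributional gradient of $e^{\bar u/\nu}\bar\mu$ therefore vanishes, and this measure is a constant multiple of Lebesgue measure. This is \eqref{eq:Gibbs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is Corollary \ref{cor:slow}, and the first assertion of (ii) is Proposition \ref{prop:limit}. If $\mu^\star$ is the only stationary equilibrium, then it is the only limit point of $(\mu_t)$ as $t\uparrow\infty$. As $\cP(\T^d)$ is compact, $\mu_t\to\mu^\star$.
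\end{proof}

\section{Relation to the free energy}\label{sec:relation}

The Lyapunov functional of \cite{H} is
\[
\cL(t):=\rho\nu\,\Ent(\mu_t)+\frac{\nu^2}{2}I(\mu_t)+\cF(\mu_t)-\frac12\cQ(t),\qquad I(\mu_t):=\mu_t\big(|\nabla\log m_t|^2\big).
\]
Its formula involves only $(u_t,m_t)$, whereas that of $\cG$ involves the whole future of the flow. The two are nevertheless proportional, which explains why $\cL$ is bounded below despite its negative term.

\begin{Prop}
Under Assumption \ref{asm}, $\cL(t)=\rho\,\cG(t)$ for every equilibrium and every $t>0$.
\end{Prop}

\begin{proof}
Lemma \ref{lem:shift} and $\partial_tm=\nabla\cdot(m\nabla q)$ give $\dot\cJ(t)=-\mu_t(\nabla u_t\cdot\nabla q_t)$, while \eqref{eq:J} gives $\dot\cJ(t)=\rho\cJ(t)-\cK(t)-\cF(\mu_t)$. Since $\nu\nabla\log m=\nabla q-\nabla u$,
\[
\frac{\nu^2}{2}I(\mu_t)-\frac12\cQ(t)=\cK(t)-\mu_t(\nabla u_t\cdot\nabla q_t)=\rho\cJ(t)-\cF(\mu_t).\qedhere
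\]
\end{proof}

\appendix

\section{An HJB estimate}\label{app}

For a bounded continuous function $g:[0,\infty)\times\T^d\to\R$, let
\[
V[g](x):=\inf_\alpha\ \E\int_0^\infty e^{-\rho s}\Big(\frac12|\alpha_s|^2+g_s(x+Y^\alpha_s)\Big)\,\dd s ,\qquad x\in\T^d.
\]
The value function \eqref{eq:value} of an equilibrium is $u_t=V[g]$ with $g_s=f_{t+s}$. The following comparison is standard, and it also supplies the first steps of \cite[Lemmas A.1 and A.2]{H}.

\begin{Lem}[Comparison]\label{lem:value}
For bounded continuous $g$ and $\tilde g$,
\[
\|V[g]-V[\tilde g]\|_\infty\le\int_0^\infty e^{-\rho s}\,\|g_s-\tilde g_s\|_\infty\,\dd s .
\]
In particular, $\|u_t\|_\infty\le\rho^{-1}\sup_\mu\|f(\cdot,\mu)\|_\infty$ and $\Lip(u_t)\le\rho^{-1}\sup_\mu\Lip(f(\cdot,\mu))$ for all $t>0$.
\end{Lem}

\begin{proof}
Only controls with $\E\int_0^\infty e^{-\rho s}|\alpha_s|^2\,\dd s<\infty$ matter in either infimum. For each of them, the two costs differ by at most the right-hand side, hence so do the infima. Now let $g_s=f_{t+s}$. The choice $\tilde g=0$, for which $V[\tilde g]=0$, bounds $u_t$. The choice $\tilde g_s=g_s(\cdot+z)$ with $z\in\R^d$, for which $V[\tilde g]=u_t(\cdot+z)$, bounds its Lipschitz constant.
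\end{proof}

\end{document}
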